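\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\muA}{\hat\mu_{\mathrm{HERO\text{-}1}}}
\newcommand{\muB}{\hat\mu_{\mathrm{HERO\text{-}2}}}

\title{\Large An Elementary Proof of the HERO Guarantees\\ for Model Evaluation with Historical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Generative models are often scored by noisy ``silver'' labelers, with expert ``gold'' labels available only from earlier rounds. The HERO method of Ruan et al.\ learns labeler reliability from $N$ historical instances by the EM algorithm and then estimates the mean gold label from $n$ current instances. Their main theorem gives the error rate $n^{-1/2}+N^{-1/2}$. Its proof relies on the convergence theory of EM, a basin of attraction, and the asymptotic theory of two likelihood estimators. We give a proof that needs none of these. EM never worsens the fit to the observed label frequencies, and gold labels force any parameter that fits well to be near the truth. One algebraic identity then handles the current round. The argument bounds the mean squared error for all sample sizes and every stopping rule. The same identity yields asymptotic normality and the variance reduction from control variates. We make explicit one necessary condition that the original statement omits: some labeler must be informative.
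\end{abstract}

\section{Introduction}

\subsection{Motivation and Contribution}

An organization that evaluates models repeatedly builds up a record of how its labelers perform against experts. Ruan et al.~\cite{hero} use this record in HERO (History Enhanced RObust model evaluation). Their first estimator, HERO-1, fits the Dawid--Skene model~\cite{ds} to partly audited historical labels and applies the fitted error rates to a new round. Their second estimator, HERO-2, adds a control variate. They state a convergence rate (Theorem~1), a variance reduction formula (Theorem~2), and a central limit theorem (Theorem~3).

The difficulty in all three results is that the historical likelihood is not concave, so it is unclear where EM ends up. We show that this question can be skipped. Our contributions are as follows.
\begin{itemize}
\item We show that \emph{all} EM iterates are within $O_p(N^{-1/2})$ of the truth simultaneously, whether or not they converge (Lemma~\ref{lem:em}).
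\item We deduce the main rate theorem from an exact identity for the score, in the stronger form of a finite-sample bound on the mean squared error (Theorem~\ref{thm:rate}).
\item We obtain the other two theorems from the same identity, including the statement about bias, which requires control of expectations (Theorems~\ref{thm:var} and~\ref{thm:clt}).
\end{itemize}
The first step combines two classical ideas: the ascent property of EM~\cite{dlr}, and the method of Rao~\cite{rao} and Birch~\cite{birch} of studying a multinomial estimator through its fitted cell probabilities. Appendix~\ref{app:lit} discusses earlier work further.

\subsection{Target Parameter and Task}

Each current instance has an unobserved gold label $Y_i\in\{0,1\}$, such as the indicator of a defect. The task is to estimate $\mu_0=\E[Y_i]$. The historical gold labels may have a different mean.

\section{Calibration Error and Sampling Error}

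The error of HERO has two sources: the labeler parameters are estimated from $N$ instances, and the target is estimated from $n$ instances.

For the first source, we compare distributions of labels. The starting point of EM already fits the empirical distribution to within $O_p(1/N)$ in Kullback--Leibler divergence, and later iterates fit at least as well. Each parameter is a ratio of two probabilities of observable events, so a good fit implies an accurate parameter. For the second source, the likelihood of an instance is affine in the target. A difference of two scores therefore factors exactly, with no remainder to estimate. Table~\ref{tab:compare} lists what these observations replace.

\begin{table}[h]
\centering\small
\begin{tabular}{p{2.5cm}p{7cm}p{5.2cm}}
\toprule
Step & Proof in \cite{hero} & This paper\\
\midrule
Historical round & Delta method; nonsingular information; convergence of EM~\cite{wu}; a basin of attraction and an optimization error bound (both asserted); M-estimation theory & A bound for ratios; the inequalities of Jensen and Pinsker\\[3pt]
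Current round & Oracle estimator; maximum likelihood theory; Taylor expansion and delta method & Subtracting two fractions; the variance of a sample mean\\[3pt]
Baselines & Hessian calculation & Exchanging the two classes\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the rate theorem.}\label{tab:compare}
\end{table}

\section{Method: The HERO Estimators}

This section recalls Algorithm~1 of~\cite{hero}.

\subsection{Historical and Current Data}

There are $m$ labelers. Current instance $i\le n$ has a covariate vector $X_i$ and silver labels $Z_{ij}\in\{0,1\}$, where $Z_{ij}$ is observed when $A_{ij}=1$. Tildes mark the same quantities for the $N$ historical instances. The historical gold label $\tilde Y_i$ is observed when $\tilde R_i=1$.

The parameter $\eta=(\tilde\mu,\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$ collects the historical prevalence and the labelers' sensitivities and specificities. It ranges over $\Theta=[\delta,1-\delta]^{2m+1}$, where $\delta>0$ is the clipping level of the algorithm. A star denotes its true value. Set
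\[
\ell_i(1;\eta)=\prod_{j:A_{ij}=1}\alpha_j^{Z_{ij}}(1-\alpha_j)^{1-Z_{ij}},\qquad
\ell_i(0;\eta)=\prod_{j:A_{ij}=1}(1-\beta_j)^{Z_{ij}}\beta_j^{1-Z_{ij}},
\]
and define $\tilde\ell_i$ in the same way from the historical labels.

\subsection{HERO Step 1: Calibration by Gold-Anchored EM}

Given the iterate $\eta=\eta^{(t)}$, put $\tau_i=\tilde Y_i$ if $\tilde R_i=1$, and otherwise put
$\tau_i=\tilde\mu\tilde\ell_i(1;\eta)/\{\tilde\mu\tilde\ell_i(1;\eta)+(1-\tilde\mu)\tilde\ell_i(0;\eta)\}$.
The next iterate $\eta^{(t+1)}$ consists of the ratios
\begin{equation}\label{eq:update}
\tilde\mu\leftarrow\frac{\sum_i\tau_i}{\sum_i1},\qquad
\alpha_j\leftarrow\frac{\sum_i\tilde A_{ij}\tau_i\tilde Z_{ij}}{\sum_i\tilde A_{ij}\tau_i},\qquad
\beta_j\leftarrow\frac{\sum_i\tilde A_{ij}(1-\tau_i)(1-\tilde Z_{ij})}{\sum_i\tilde A_{ij}(1-\tau_i)},
\end{equation}
clipped to $[\delta,1-\delta]$, with $0/0$ read as $1/2$. The starting point $\eta^{(0)}$ consists of the same clipped ratios, summed over the gold-labeled instances only. The output is $\hat\eta=\eta^{(T)}$, where we let $T$ depend on the data in any way.

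For the current round, define
\[
d_i(\eta)=\ell_i(1;\eta)-\ell_i(0;\eta),\qquad
f_i(\mu,\eta)=\ell_i(0;\eta)+\mu\, d_i(\eta),\qquad
\psi_i(\mu,\eta)=\frac{d_i(\eta)}{f_i(\mu,\eta)},
\]
and let $S(\mu)=n^{-1}\sum_i\psi_i(\mu,\hat\eta)$ be the average score. For $b\in\mathbb R$, take
\begin{equation}\label{eq:def}
\hat\mu(b)\in\operatorname*{arg\,max}_{\mu\in[0,1]}\Big\{\frac1n\sum_{i=1}^n\log f_i(\mu,\hat\eta)-b\mu\Big\}.
\end{equation}
The first estimator is $\muA=\hat\mu(0)$.

\subsection{HERO Step 2: Adjustment by a Control Variate}

Let $\bar X$ and $\hat m_X$ be the current and historical covariate means, and let $\hat\psi_i=\psi_i(\muA,\hat\eta)$. Put
\[
\hat\Sigma=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^\top,\qquad
\hat\gamma=\hat\Sigma^{-1}\frac1n\sum_i(X_i-\bar X)\hat\psi_i,\qquad
\hat b=\hat\gamma^\top(\bar X-\hat m_X),
\]
with $\hat\gamma=0$ if $\hat\Sigma$ is singular. The second estimator is $\muB=\hat\mu(\hat b)$.

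In~\cite{hero} the two estimators are the roots in $(0,1)$ of $S(\mu)=0$ and $S(\mu)=\hat b$. The objective in \eqref{eq:def} is concave with derivative $S(\mu)-b$, so any such root is a maximizer. Definition \eqref{eq:def} only adds a value for the case in which no root exists.

\subsection{Theoretical Guarantees}\label{sec:guarantees}

Appendix~\ref{app:proofs} states and proves all three theorems. The main conclusion is that, for all $n$ and $N$,
\[
\E\big[(\muA-\mu_0)^2\big]\le C\,(n^{-1}+N^{-1}).
\]
We spell out three conditions that are implicit in~\cite{hero}. The clipping level must be small enough that $\eta^*\in\Theta$. The covariance matrix of $X_i$, which is inverted in their Theorem~2, must be invertible. Finally, some current labeler must have $\alpha_j^*+\beta_j^*\ne1$. This last condition is equivalent to the inequality $\mathcal I_0>0$ in their Theorem~2, and the rate theorem is false without it: the law of the current silver labels would not depend on $\mu_0$.

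The historical likelihood displayed in~\cite[Eq.~(3)]{hero} omits the prevalence factor for gold-labeled instances, whereas the updates \eqref{eq:update} are the EM updates for the likelihood that includes it. The displayed likelihood enters their algorithm only through the stopping rule, so our results apply to that algorithm as written.

\medskip
\noindent\textit{Limitation.} As in~\cite{hero}, the number of labelers is fixed, and our constants grow exponentially with it. We show that EM keeps the rate of its starting point. We do not show that it improves the constant.

\appendix

\section{Theoretical Guarantees and Their Proofs}\label{app:proofs}

Results are numbered as in~\cite{hero}. Lemma~\ref{lem:em} treats the historical round, Lemma~\ref{lem:silver} treats the baselines, and Theorem~\ref{thm:rate} gives the rate. Theorems~\ref{thm:var} and~\ref{thm:clt} share one proof.

We use the following bounds on $\KL(q,r)=\sum_wq(w)\log\{q(w)/r(w)\}$, valid for laws $q$ and $r>0$ on a finite set:
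\begin{equation}\label{eq:pinsker}
\tfrac12\|q-r\|_1^2\le\KL(q,r)\le\sum_w\frac{\{q(w)-r(w)\}^2}{r(w)}.
\end{equation}
The first is Pinsker's inequality~\cite[Lemma~2.5]{tsy}, and the second follows from $\log x\le x-1$.

\begin{assumption}[Randomized labeling]\label{as:design}
Within each round the instances are i.i.d. The vector $A_i$ is independent of $(Y_i,Z_i)$, and $\tilde A_i$, $\tilde R_i$ and $(\tilde Y_i,\tilde Z_i)$ are mutually independent. Moreover, $P(\tilde R_i=1)\ge\rho_{\min}>0$, and $P(\tilde A_{ij}=1)\ge\pi_{\min}>0$ for every $j$.
\end{assumption}

\begin{assumption}[Transportable and informative labelers]\label{as:model}
In both rounds, the silver labels are independent given the gold label, and labeler $j$ has sensitivity $\alpha_j^*$ and specificity $\beta_j^*$. The target $\mu_0$ and the coordinates of $\eta^*$ lie in $(c,1-c)$ for some $c\ge\delta$. Some labeler $j_0$ has $P(A_{ij_0}=1)\ge\pi_{\min}$ and $\omega:=|\alpha_{j_0}^*+\beta_{j_0}^*-1|>0$.
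\end{assumption}

The letter $C$ denotes constants that may change from line to line. Through Theorem~\ref{thm:rate} they depend only on $m,\delta,\pi_{\min},\rho_{\min}$ and $\omega$. An unmarked norm is Euclidean.

\begin{lemma}[All EM iterates are accurate]\label{lem:em}
Under Assumptions~\ref{as:design} and~\ref{as:model},
\[
\E\Big[\sup_{t\ge0}\|\eta^{(t)}-\eta^*\|^2\Big]\le C/N.
\]
\end{lemma}

\begin{proof}
The \emph{record} $w$ of a historical instance lists its $m$ silver labels and its gold label, each as $0$, $1$ or missing. We work on the set of at most $3^{m+1}$ records of positive probability. Under the parameter $\eta$, a record $w$ and a gold value $y$ compatible with it have joint probability
\[
p_\eta(w,y)=g(w)\,\tilde\mu^{\,y}(1-\tilde\mu)^{1-y}\,\tilde\ell_w(y;\eta),
\]
where $g(w)$ is the probability of the pattern of missing entries. Summing over compatible $y$ gives $p_\eta(w)$. Write $p=p_{\eta^*}$ and $\|v\|_*^2=\sum_wv(w)^2/p(w)$. Since $p_\eta(w)/g(w)$ is a polynomial in $\eta$ with values in $[\delta^{m+1},1]$ on $\Theta$,
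\begin{equation}\label{eq:forward}
p_\eta\ge\delta^{m+1}p,\qquad\|p_\eta-p\|_*\le C\|\eta-\eta^*\|\qquad(\eta\in\Theta).
\end{equation}
Let $\hat p$ be the empirical law of the records and $\Delta=\|\hat p-p\|_*$. Then $\|\hat p-p\|_1\le\Delta$ by Cauchy--Schwarz, and $\E\Delta^2\le3^{m+1}/N$ because $\Var\,\hat p(w)\le p(w)/N$. We show that $\|\eta^{(t)}-\eta^*\|\le C\Delta$ for every sample and every $t$.

\emph{Gold labels determine the parameter.} Each coordinate of $\eta$ is a ratio $\eta_k=p_\eta(B_k)/p_\eta(F_k)$ for sets of records $B_k\subset F_k$. For $\tilde\mu$, $\alpha_j$ and $\beta_j$, respectively, $F_k$ is
\[
\{\tilde R=1\},\qquad\{\tilde R=1,\tilde Y=1,\tilde A_j=1\},\qquad\{\tilde R=1,\tilde Y=0,\tilde A_j=1\},
\]
and $B_k$ adds the requirement $\tilde Y=1$, $\tilde Z_j=1$ or $\tilde Z_j=0$. In each case $p(F_k)\ge\rho_{\min}\pi_{\min}\delta$. If a law $q$ and a number $\theta\in[0,1]$ satisfy $q(B_k)=\theta q(F_k)$, then
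\[
p(F_k)\,|\eta_k^*-\theta|=\Big|\sum_w\{p(w)-q(w)\}\{\one_{B_k}(w)-\theta\one_{F_k}(w)\}\Big|\le\|p-q\|_1.
\]
Apply this with $q=p_\eta$ and $\theta=\eta_k$, and then with $q=\hat p$ and $\theta$ the unclipped starting value. Clipping cannot increase the distance to $\eta_k^*$, so
\begin{equation}\label{eq:inverse}
\|\eta-\eta^*\|\le C\|p_\eta-p\|_1\quad(\eta\in\Theta),\qquad\|\eta^{(0)}-\eta^*\|\le C\Delta.
\end{equation}

\emph{EM does not worsen the fit.} Write $p_t=p_{\eta^{(t)}}$ and $Q(\eta)=\sum_{w,y}\hat p(w)p_t(y\mid w)\log p_\eta(w,y)$. Up to a constant, $Q(\eta)=\sum_k\{u_k\log\eta_k+v_k\log(1-\eta_k)\}$, where $u_k,v_k\ge0$ and $u_k/(u_k+v_k)$ is the $k$th ratio in \eqref{eq:update}. Each term is concave and peaks at that ratio, so the clipped update maximizes $Q$ over $\Theta$. By Jensen's inequality,
\[
\KL(\hat p,p_t)-\KL(\hat p,p_{t+1})=\sum_w\hat p(w)\log\sum_yp_t(y\mid w)\frac{p_{t+1}(w,y)}{p_t(w,y)}\ge Q(\eta^{(t+1)})-Q(\eta^{(t)})\ge0.
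\]

Combining this with \eqref{eq:pinsker}, \eqref{eq:forward} and the second bound in \eqref{eq:inverse} gives
\[
\tfrac12\|\hat p-p_t\|_1^2\le\KL(\hat p,p_t)\le\KL(\hat p,p_0)\le\delta^{-m-1}\big(\Delta+\|p-p_0\|_*\big)^2\le C\Delta^2.
\]
Hence $\|p_t-p\|_1\le C\Delta$, and the first bound in \eqref{eq:inverse} finishes the proof.
\end{proof}

\begin{lemma}[Silver labels alone do not suffice]\label{lem:silver}
No estimator computed only from the observed silver labels is consistent for $\mu_0$ under every law satisfying Assumptions~\ref{as:design} and~\ref{as:model}.
\end{lemma}

\begin{proof}
Take $\mu_0\ne1/2$. Replace every gold label $y$ by $1-y$ and keep the silver labels. The assumptions still hold, with $(1-\beta_j^*,1-\alpha_j^*)$ in place of $(\alpha_j^*,\beta_j^*)$. The estimator is unchanged, but the target is now $1-\mu_0$.
\end{proof}

\begin{theorem}[Estimation rate and failure of the baselines]\label{thm:rate}
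Under Assumptions~\ref{as:design} and~\ref{as:model}, for all $n,N\ge1$ and every stopping rule,
\[
\E\big[(\muA-\mu_0)^2\big]\le C\,(n^{-1}+N^{-1}).
\]
In particular, $\muA-\mu_0=O_p(n^{-1/2})+O_p(N^{-1/2})$. Majority vote and the Dawid--Skene estimator without gold labels need not be consistent.
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:silver}. For the bound, note that $\delta^m\le f_i\le1$, so $\psi_i$ and $d_i^2$ are bounded by $C$ and $C$-Lipschitz on $[0,1]\times\Theta$. Subtracting the fractions $\psi_i(\mu_0,\hat\eta)$ and $\psi_i(\mu,\hat\eta)$ gives
\begin{equation}\label{eq:identity}
S(\mu_0)-S(\mu)=(\mu-\mu_0)J(\mu),\qquad J(\mu):=\frac1n\sum_i\frac{d_i(\hat\eta)^2}{f_i(\mu_0,\hat\eta)f_i(\mu,\hat\eta)}\ \ge\ D:=\frac1n\sum_id_i(\hat\eta)^2.
\end{equation}
At $\mu=\hat\mu(b)$, moving toward $\mu_0$ cannot increase the objective in \eqref{eq:def}, so $(\mu-\mu_0)\{S(\mu)-b\}\ge0$. With \eqref{eq:identity}, this gives $D|\mu-\mu_0|\le|S(\mu_0)-b|$. Put $\kappa=\E[d_i(\eta^*)^2]$. Since $|\mu-\mu_0|\le1$,
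\begin{equation}\label{eq:master}
\kappa\,|\hat\mu(b)-\mu_0|\le|S(\mu_0)|+|D-\kappa|+|b|.
\end{equation}

Now condition on $A_i$, and view $d_i(\eta^*)$ and $f_i(\mu_0,\eta^*)$ as functions $d(z)$ and $f(z)$ of the observed silver vector $z$. Then $f$ is the law of $z$, and $d$ is a difference of two laws. Thus $\sum_zf(z)\cdot d(z)/f(z)=0$, which shows that $\E[\psi_i(\mu_0,\eta^*)]=0$. If $A_{ij_0}=1$, then $|\sum_{z:z_{j_0}=1}d(z)|=\omega$, so some $z$ has $|d(z)|\ge2^{-m}\omega$. Hence $\kappa\ge\pi_{\min}\delta^m4^{-m}\omega^2>0$.

By the Lipschitz property, each of $S(\mu_0)$ and $D-\kappa$ is therefore within $C\|\hat\eta-\eta^*\|$ of an average of $n$ bounded, centered, i.i.d.\ variables. By Lemma~\ref{lem:em}, both have second moment at most $C(n^{-1}+N^{-1})$. Take $b=0$ in \eqref{eq:master}.
\end{proof}

\begin{remark}[Assignments of fixed size]
We have read ``completely randomized'' in~\cite{hero} as independent assignment across instances, as in its simulations. The proofs above also apply if each labeler and the gold auditor independently receive a uniformly random subset of fixed size. In either round, two instances then both have a given record with probability at most the square of its probability. So the bound on the variance of each record frequency persists, and with it the bounds for $\Delta$ and for averages of bounded functions of records.
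\end{remark}

\begin{assumption}[Shared covariate mean]\label{as:cov}
The covariates $X_i$ and $\tilde X_i$ have finite second moments and a common mean $m_X$, and $\Sigma_X=\Var(X_i)$ is invertible. The law of an instance in each round is fixed, $n\to\infty$, and $n/N\to0$.
\end{assumption}

From now on $C$ may also depend on the covariate laws. Write $\psi_i^*=\psi_i(\mu_0,\eta^*)$, $s=\Cov(X_i,\psi_i^*)$ and $\gamma^*=\Sigma_X^{-1}s$. Because $\partial_\mu\psi_i=-\psi_i^2$,
\[
\mathcal I_0:=-\partial_\mu\E[\psi_i(\mu,\eta^*)]\big|_{\mu=\mu_0}=\E[(\psi_i^*)^2]\ge\kappa>0.
\]
Let $\mathbb V(\hat\mu)$ denote the variance of the limit law of $\sqrt n(\hat\mu-\mu_0)$.

\begin{theorem}[Variance reduction and bias]\label{thm:var}
Under Assumptions~\ref{as:design}--\ref{as:cov},
\[
\mathbb V(\muB)=\mathbb V(\muA)-\mathcal I_0^{-2}\,s^\top\Sigma_X^{-1}s,
\]
so the reduction is strict whenever $s\ne0$. Each estimator has bias $o(n^{-1/2})$. In particular, the two biases differ by $O(N^{-1/2})+o(n^{-1/2})$.
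\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{as:design}--\ref{as:cov},
\begin{align*}
\sqrt n(\muA-\mu_0)&\xrightarrow{d}\mathcal N\big(0,\ \mathcal I_0^{-2}\Var\{\psi_i^*\}\big),\\
\sqrt n(\muB-\mu_0)&\xrightarrow{d}\mathcal N\big(0,\ \mathcal I_0^{-2}\Var\{\psi_i^*-\gamma^{*\top}(X_i-m_X)\}\big).
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:var} and~\ref{thm:clt}]
We first bound the mean squared error of HERO-2. Choose $K$ and $\lambda>0$ so that $U_i=(X_i-m_X)\one\{\|X_i-m_X\|\le K\}$ satisfies $\E[U_iU_i^\top]\succeq3\lambda I$. We have
\[
\hat\Sigma\succeq\frac1n\sum_iU_iU_i^\top-\|\bar X-m_X\|^2I,
\]
so by Chebyshev's inequality the event $G=\{\hat\Sigma\succeq\lambda I\}$ has probability at least $1-C/n$. A least squares fit is an orthogonal projection, so on $G$ we have $\lambda\|\hat\gamma\|^2\le\hat\gamma^\top\hat\Sigma\hat\gamma\le n^{-1}\sum_i\hat\psi_i^2\le C$. Hence $\E[\hat b^2\one_G]\le C(n^{-1}+N^{-1})$. Use \eqref{eq:master} on $G$, and $|\muB-\mu_0|\le1$ off $G$. Together with Theorem~\ref{thm:rate}, this shows that $\sqrt n(\hat\mu-\mu_0)$ is bounded in $L^2$ for both estimators $\hat\mu$.

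In particular both are consistent, as is $\hat\eta$. The Lipschitz property gives $\max_i|\hat\psi_i-\psi_i^*|=o_p(1)$ and $J(\hat\mu)=n^{-1}\sum_i(\psi_i^*)^2+o_p(1)$. By the law of large numbers, $\hat\gamma\to\gamma^*$ and $J(\hat\mu)\to\mathcal I_0$ in probability. Let $b$ be $0$ or $\hat b$. With probability tending to one, $\hat\mu=\hat\mu(b)$ is interior, so $S(\hat\mu)=b$ and \eqref{eq:identity} reads
\[
\hat\mu-\mu_0=\frac{S(\mu_0)-b}{J(\hat\mu)}.
\]
Since $n/N\to0$, Lemma~\ref{lem:em} and $\hat m_X-m_X=O_p(N^{-1/2})$ give
\[
S(\mu_0)=\frac1n\sum_i\psi_i^*+o_p(n^{-1/2}),\qquad\hat b=\gamma^{*\top}(\bar X-m_X)+o_p(n^{-1/2}).
\]
The central limit theorem and Slutsky's lemma now prove Theorem~\ref{thm:clt}. The variance formula follows from $\Var(\psi_i^*-\gamma^{*\top}X_i)=\Var(\psi_i^*)-s^\top\Sigma_X^{-1}s$. Finally, a sequence bounded in $L^2$ is uniformly integrable, so $\sqrt n\,\E[\hat\mu-\mu_0]$ converges to the mean of the limit law, which is zero.
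\end{proof}

\section{Comparison with existing literature}\label{app:lit}

The estimators and the original forms of the three theorems are due to Ruan et al.~\cite{hero}, whose proof is the only earlier one we know. Three other lines of work bear on ours.

\emph{Analysis of EM.} The Jensen argument in Lemma~\ref{lem:em} is that of Dempster, Laird and Rubin~\cite{dlr}, written in the divergence form associated with Csisz\'ar and Tusn\'ady~\cite{ct}. Statistical guarantees often proceed through a contraction of the population update, as in Balakrishnan, Wainwright and Yu~\cite{bwy} and, with partial labels, Sula and Zheng~\cite{sula}. Zhang et al.~\cite{zhang} analyze Dawid--Skene EM after a spectral initialization. Dagan, Daskalakis and Kandiros~\cite{ddk} compare divergence with parameter distance within a contraction proof for Gaussian latent trees. HERO needs no contraction, because its starting point already has the required rate.

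\emph{Multinomial estimation.} Passing from a high likelihood to accurate cell probabilities, and from there to accurate parameters, goes back to Rao~\cite{rao} and Birch~\cite{birch}. In general the last passage requires identifiability and rank conditions. Here the gold labels give the global inequality \eqref{eq:inverse} directly, and the same calculation controls the starting point. Lemma~\ref{lem:silver} is the familiar label-switching symmetry of mixtures.

\emph{Prevalence estimation and control variates.} Once $\hat\eta$ is fixed, HERO-1 is the maximum likelihood estimator under label shift~\cite{saerens}. Tasche~\cite{tasche} describes its concavity and boundary cases for two classes. The closest precedent for \eqref{eq:master} is the bound of Garg et al.~\cite{garg}, who use the curvature of this likelihood to split the error into sampling and calibration terms. They bound the calibration term for a squared-loss calibrator under regularity conditions, which does not cover the output of EM. Chen et al.~\cite{chen} study efficient inference with a single noisy judge and a gold calibration set. The variance formula in Theorem~\ref{thm:var} is the usual control-variate calculation, as in~\cite{deng}, which~\cite{hero} applies to the score.

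\end{document}
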